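# The Price of Separate Smoothness in Personalized Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—** The loopless algorithm L-PDBO of Niu, Sun, Huang and Xu removes a factor $\log(1/\epsilon)$ from the cost of personalized distributed bilevel optimization. Apart from a higher-order condition, its outer-level functions are only assumed to be separately smooth: each partial gradient is bounded, and is Lipschitz in its own variable. We determine what separate smoothness alone permits, for smooth strongly convex inner problems in unrestricted dimension. With exact gradients and Hessian matrices, the optimal number of oracle rounds for a squared hypergradient norm of $\epsilon$ is $\Theta(\epsilon^{-1}\sqrt{\log(1/\epsilon)})$. The lower bound holds for all randomized algorithms. More generally, let $M\in[1,\infty]$ be the relative cross-Lipschitz constant, let $\sigma^2$ be the oracle variance (in Frobenius norm for matrices), and suppose there are $m\le\epsilon^{-1/8}$ nodes. Then the optimal number is $\Theta(\epsilon^{-1}\sqrt{\min\{M,\log(1/\epsilon)\}}+\sigma^2/(m\epsilon^2))$, so the noise term does not depend on $M$. In contrast, for $M=\infty$, on one node with fixed step-size ratios and outer step-size at most $K^{-1/4}$, the worst-case rate of L-PDBO after $K$ iterations is $\Omega(\sqrt{\log^3K/K})$.

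## I. Introduction

In bilevel optimization, an outer-level loss is evaluated at the solution of an inner-level problem. Meta-learning and hyperparameter tuning are common examples. In the personalized distributed version, $m$ nodes share the outer variable while each keeps its own inner variable:

$$\min_{x\in\mathbb R^n}\Phi(x)=\frac1m\sum_{i=1}^m f_i(x,\theta_i^*(x)),\qquad \theta_i^*(x)=\arg\min_{\theta\in\mathbb R^p}g_i(x,\theta).\tag{1}$$

Here $f_i$ may be nonconvex and $g_i(x,\cdot)$ is strongly convex. We call a random point $\hat x$ *$\epsilon$-stationary* if $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon$.

Niu et al. [1] proposed the loopless algorithm L-PDBO for (1), and lowered the computational cost from $\mathcal O(\epsilon^{-2}\log\frac1\epsilon)$ to $\mathcal O(\epsilon^{-2})$. Their Assumptions 1(i)–(iii) ask that $\nabla_xf_i$ be Lipschitz in $x$, that $\nabla_\theta f_i$ be Lipschitz in $\theta$, and that both be bounded. We call this *separate smoothness*. Their Assumption 1(iv) adds Lipschitz second derivatives. They suggest that it can be dispensed with in the deterministic case, and the follow-up work [2] omits it. This paper asks how far the guarantees extend without it.

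Separate smoothness gives no Lipschitz bound on $\nabla_xf_i$ as a function of $\theta$. Near the origin, the classical function $x\theta\log(1/(x^2+\theta^2))$ has bounded pure second derivatives and an unbounded mixed one. In joint minimization over $(x,\theta)$ this is harmless, because the two blocks can be updated one at a time. In problem (1), however, every move of $x$ also moves $\theta_i^*(x)$.

The analyses known to us, such as [3]–[5], use a finite cross-Lipschitz constant, and their bounds grow at least linearly with it. Recent lower bounds address the condition number [6] and fully first-order stochastic oracles [7]. They concern jointly smooth problems, where the noiseless complexity has order $1/\epsilon$. Acceleration results for functions with Lipschitz Hessian or mild negative curvature do not apply either, since $\Phi$ can behave like $-x^2\log(1/|x|)$.

Several of our tools come from earlier work:

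- The hard instance uses the gates and hidden directions of Carmon et al. [8], the random masking of Arjevani et al. [9], and the alternating assignment of links to nodes of Scaman et al. [12]. The closest constructions are those of Zhou [10] and Zhang et al. [11], who chain ill-conditioned blocks in Hessian-Lipschitz problems.
- The algorithm uses the online-to-nonconvex conversion of Cutkosky et al. [13], in an optimistic form related to [14]. Its inner update is the prediction step of STABLE [15].
- Second-difference estimates for separately smooth functions are classical, going back to Bernstein and Zygmund [16]. The dimension-free estimate in Proposition 1(ii) is a form of the Banach-space type argument of Kalton; see [17].

**Main Contributions of This Work:** Let $M\in[1,\infty]$ be the cross-Lipschitz constant relative to the other regularity constants, which are held fixed. Put

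$$\Lambda=\min\{M,\log(1/\epsilon)\}.$$

We prove that every randomized algorithm with a dimension-independent guarantee needs $\Omega(\sqrt\Lambda/\epsilon+\sigma^2/(m\epsilon^2))$ oracle rounds, even when $g_i=\frac12\|\theta-x\|^2$. On a path network it also needs $\Omega(\sqrt\Lambda/\epsilon)$ times the diameter in communication rounds (Theorem 1). We then match the communication bound, and match the oracle bound when $\sigma=0$ or $m\le\epsilon^{-1/8}$ (Theorem 2). The matching method uses sampled Hessian matrices with bounded Frobenius variance and exact network averaging. Thus the cross constant enters through its square root, saturates at $\log(1/\epsilon)$, and is absent from the noise term. Finally, we show that for $M=\infty$ the noise term of L-PDBO does lose logarithmic factors, on one node with fixed step-size ratios and outer step-size at most $K^{-1/4}$ (Theorem 3).

## II. Algorithm Development

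The nodes $\mathcal V$ form a connected undirected graph of diameter $d_{\mathcal G}$. An algorithm follows a fixed schedule of two kinds of rounds.

- In an *oracle round*, each node $i$ chooses a point $(x,\theta)$. It receives estimates of $\nabla_xf_i$, $\nabla_\theta f_i$, $\nabla_\theta g_i$, $\nabla^2_{x\theta}g_i$ and $\nabla^2_{\theta\theta}g_i$ at that point.
- In a *communication round*, neighbors exchange arbitrary messages.

A designated node produces the output. Every action of a node is a measurable function of its history and a common random seed. The numbers of rounds may not depend on $n$ or $p$.

Define

$$J_i=-[\nabla^2_{\theta\theta}g_i]^{-1}(\nabla^2_{x\theta}g_i)^{\rm T},\qquad \bar\nabla f_i=\nabla_xf_i+J_i^{\rm T}\nabla_\theta f_i.\tag{2}$$

At $\theta=\theta_i^*(x)$, these are the Jacobian of $\theta_i^*$ and the gradient of $\Phi_i(x)=f_i(x,\theta_i^*(x))$.

Let $L$ and $\sigma$ be the constants of Section III-A, and let $c_0>0$ be small in terms of $L$. The method uses the parameters

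$$\begin{gathered}\delta=\sqrt\epsilon,\quad N=\lceil\sqrt\Lambda\rceil,\quad T=2\lceil1/\epsilon\rceil,\quad r=\delta/N,\quad \eta=c_0/N^2,\quad\gamma=\sqrt\delta,\\ m'=\min\{m,\epsilon^{-1/8}\},\qquad \nu=m'N\delta^2,\qquad B=1+\lfloor\sigma^2/\nu\rfloor.\end{gathered}\tag{3}$$

It rests on two strategies.

**(S1) Prediction of the Inner Solution:** An error in $\theta$ can be amplified by a factor $\Lambda$ in (2), so the inner iterate must be more accurate than the target $\delta$. Node $i$ stores the last query point $y^\circ$, an iterate $\theta_i$, and estimates $\hat\psi_i$ and $\hat J_i$, all initially zero. A call $\mathrm{Est}(y)$ does the following.

1. Set $\theta_i\leftarrow\theta_i-\gamma\hat\psi_i+\hat J_i(y-y^\circ)$, and then $y^\circ\leftarrow y$.
2. Average $B$ fresh oracle answers at $(y,\theta_i)$ and symmetrize the Hessian estimate. Let $\hat\psi_i$ be the estimate of $\nabla_\theta g_i$.
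3. Check that the Hessian estimate is at least $I/(2L)$, and that the estimates of $\nabla_xf_i$, $\nabla_\theta f_i$ and $\nabla^2_{x\theta}g_i$ have norm at most $2L$. If so, substitute them in (2) to obtain $\hat J_i$ and $s_i$. Otherwise set $\hat J_i=0$ and $s_i=0$.
4. Return $\frac1m\sum_is_i$ to all nodes. This takes at most $2d_{\mathcal G}$ communication rounds on a breadth-first spanning tree.

**(S2) Averaging over Short Windows:** We do not try to make the gradient small at individual iterates. Extragradient steps on the increment of $x$ make the *average* gradient small over windows of $N$ iterations. Proposition 1 will show that the gradient at the average point is then small too, with no loss in $\Lambda$.

Below, $\Pi$ denotes projection onto the ball of radius $r$ about the origin.

**Algorithm 1**

1. Set $x^0=u^0=0$, and call $\mathrm{Est}(0)$ a total of $\lceil1/\delta\rceil$ times.
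2. **For** $k=0,\dots,NT-1$, compute
$$\begin{aligned}h^k&=\mathrm{Est}(x^k+u^k/2),&\Delta^k&=\Pi(u^k-\eta h^k),&\tilde x^k&=x^k+\Delta^k/2,\\ s^k&=\mathrm{Est}(\tilde x^k),&u^{k+1}&=\Pi(u^k-\eta s^k),&x^{k+1}&=x^k+\Delta^k.\end{aligned}$$
3. Split the iterations into $T$ consecutive windows of length $N$. Let $\bar s_t$ and $\bar x_t$ be the averages of $s^k$ and $\tilde x^k$ over window $t$.
4. **Return** $\bar x_t$, with $t$ uniform among the $T/2$ windows having the smallest $\|\bar s_t\|$.

## III. Complexity Analysis

### A. Standard Assumptions

Fix $L\ge L_0$, where $L_0$ is a sufficiently large absolute constant. We take $\epsilon$ below a threshold that depends only on $L$. The symbols $c$ and $C$ denote positive constants that depend only on $L$ and may change from line to line. In the lower bound they are absolute. Matrix norms are operator norms unless stated otherwise.

*Assumption 1 (**Outer-level functions**):* We have $\Phi(0)-\inf\Phi\le L$, and each $f_i$ is continuously differentiable with the following properties:

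i) $\|\nabla_xf_i\|\le L$ and $\|\nabla_\theta f_i\|\le L$;

ii) $\nabla_xf_i(\cdot,\theta)$ and $\nabla_\theta f_i(x,\cdot)$ are $L$-Lipschitz;

iii) $\nabla_xf_i(x,\cdot)$ and $\nabla_\theta f_i(\cdot,\theta)$ are $LM$-Lipschitz. For $M=\infty$ this condition is void.

*Assumption 2 (**Inner-level functions**):* Each $g_i$ is twice continuously differentiable, with $L^{-1}I\preceq\nabla^2_{\theta\theta}g_i\preceq LI$ and $\|\nabla^2_{x\theta}g_i\|\le L$. Both matrices are $L$-Lipschitz in $(x,\theta)$, and $\|\theta_i^*(0)\|\le L$.

*Assumption 3 (**Oracle**):* The five estimates are unbiased, and each has variance at most $\sigma^2$, measured in Frobenius norm for matrices. Samples are independent across calls and nodes.

### B. Technical Preliminaries

We call a map $G$ between Euclidean spaces *$Z$-Zygmund* if, for all $x$ and $h$,

$$\|G(x)\|\le Z,\qquad\|G(x+h)-2G(x)+G(x-h)\|\le Z\|h\|.$$

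*Proposition 1 (**Zygmund maps**):* A $Z$-Zygmund map satisfies:

i) $\|G(x+h)-G(x)\|\le\frac12Zj\|h\|+2^{1-j}Z$ for every integer $j\ge0$;

ii) $\|\mathbb EG(X)-G(\mathbb EX)\|\le2Z(\mathbb E\|X-\mathbb EX\|^2)^{1/2}$ for every square-integrable random vector $X$.

*Proposition 2 (**Hypergradients**):* Under Assumptions 1 and 2, $\nabla f_i$ and $\nabla\Phi$ are $C$-Zygmund, for every $M$. Moreover, each $G\in\{\bar\nabla f_i,\nabla\Phi\}$ satisfies

$$\|G(z)-G(z')\|\le C\Lambda\|z-z'\|+C\epsilon.\tag{4}$$

*Proof:* See Appendix VI-A. ∎

### C. Main Results

We begin with the lower bound. Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. With $T$ as in (3), put

$$w=\max\{2,\lfloor\sqrt\Lambda/2\rfloor\},\qquad\ell=w^2,\qquad\rho=2^\ell w,\qquad d=Tw.$$

The first step is a separately smooth function that acts as a spring of stiffness $\ell$ when its two arguments agree. For vectors $a,b$ of equal dimension at most $d$, define

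$$\kappa(s)=\sum_{k=1}^\ell\chi\Big(\frac{s}{4^kw^2}\Big),\qquad S^\circ(a,b)=\langle a,b\rangle\,\kappa(\|a\|^2+\|b\|^2)+C_0\rho\big(\sqrt{\rho^2+\|a\|^2}-\rho\big).$$

To defeat randomized algorithms, the spring must ignore very small coordinates. Write $z=(a,b)$ and $z_j=(a_j,b_j)$. For $\tau\in(0,1]$, set

$$\omega(s)=1-\frac1\ell\sum_{k=1}^\ell\chi(4^ks/\tau^2),\qquad\Xi(z)_j=\omega(\|z_j\|^2)z_j,\qquad S=S^\circ\circ\Xi.$$

*Lemma 1 (**A separately smooth spring**):* For a large enough absolute constant $C_0$:

i) $\|\nabla^2_{aa}S\|\le C$, $\|\nabla^2_{bb}S\|\le C$, $\|\nabla^2_{ab}S\|\le C\ell$ and $\|\nabla S\|\le C\sqrt T$;

ii) $S^\circ(a,a)=\varphi(\|a\|)$, where $\varphi(0)=0$ and $\varphi'(t)\ge2t\kappa(2t^2)+\min\{t,\rho\}$;

iii) $S(a,a)\ge0$ and $\|\nabla S-\nabla S^\circ\|\le C\ell\tau\sqrt d$;

iv) $S$ does not depend on $z_j$ while $\|z_j\|\le2^{-\ell}\tau$.

*Proof:* See Appendix VI-B. ∎

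Next, split $y\in\mathbb R^d$ into $T$ consecutive blocks of length $w$, and put $y_0=1$. *Link $j$* joins $y_{j-1}$ to $y_j$. If $j$ is the first index of a block, the link is a *gate*:

$$U_j(y)=\Gamma(-y_{j-1})\Psi(-y_j)-\Gamma(y_{j-1})\Psi(y_j),$$

where $\Gamma(u)=1-\chi(2u)$ and $\Psi(u)=5(\frac\pi2+\arctan u)$. Let $U$ be the sum of the gates.

Every other link is a *spring*, with elongation

$$(Ay)_j=\mu_{j-1}y_{j-1}-\mu_jy_j.$$

Here $\mu_j=w^{-1/2}$ at the two ends of each block, and $\mu_j=1$ elsewhere. Let $A_0$ and $A_1$ consist of the rows of $A$ with even and odd $j$, respectively.

*Lemma 2 (**Stationarity requires the whole chain**):* Let $F^\circ(y)=U(y)+\varphi(\|A_0y\|)+\varphi(\|A_1y\|)$. If $\|\nabla F^\circ(y)\|\le1/10$, then $|y_d|\ge1$.

*Proof:* See Appendix VI-C. ∎

We now hide the chain. Let $n=p=dn_0$, and split the coordinates into $d$ groups of size $n_0$. Choose one index $\iota_j$ in each group, and set

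$$y_j(x)=\chi(\|x\|^2/R^2)\,x_{\iota_j}.$$

For $e\in\{0,1\}$, let $F_e(y,y')$ be $S(A_ey,A_ey')$ plus the gates $U_j(y)$ with $j\equiv e\pmod2$. Take node sets $\mathcal V_0,\mathcal V_1$, possibly equal, each of size at least $m/3$. Define

$$\tilde f_i(x,\theta)=G_0\big(\sqrt{R^2+\|x\|^2}-R\big)+\sum_{e:\,i\in\mathcal V_e}\frac m{|\mathcal V_e|}F_e(y(x),y(\theta)).$$

With $\delta'=200\sqrt\epsilon$, the hard instance is

$$f_i(x,\theta)=\delta'^2\tilde f_i(x/\delta',\theta/\delta'),\qquad g_i(x,\theta)=\tfrac12\|\theta-x\|^2.\tag{5}$$

*Lemma 3 (**Hard instance**):* One can choose $\tau$, $G_0$ and $R$, independently of $n_0$ and $\iota$, so that (5) satisfies Assumptions 1 and 2 and

$$|y_d(x/\delta')|<1\quad\Longrightarrow\quad\|\nabla\Phi(x)\|^2>4\epsilon.$$

*Proof:* See Appendix VI-D. ∎

*Theorem 1 (**Lower bound**):* Fix the graph, $M\in[1,\infty]$ and $\sigma\ge0$. Suppose an algorithm with $Q$ oracle rounds and $P$ communication rounds returns an $\epsilon$-stationary point on every instance of Assumptions 1–3, in every dimension. Then

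$$Q\ge c\Big(\frac{\sqrt\Lambda}{\epsilon}+\frac{\sigma^2}{m\epsilon^2}\Big).$$

If two node sets, each of size at least $m/3$, are at distance $D\ge1$, then also $P\ge cD\sqrt\Lambda/\epsilon$, however large $Q$ is.

*Proof:* See Appendix VI-E. ∎

We turn to Algorithm 1. The next two lemmas control its estimates and its window averages.

*Lemma 4 (**Hypergradient errors**):* Under Assumptions 1–3, each call $\mathrm{Est}(y)$ in step 2 of Algorithm 1 returns $\nabla\Phi(y)+\zeta+b$, where $\mathbb E\|b\|^2\le C\delta^2$. Conditionally on all earlier batches, $\zeta$ has mean zero and second moment at most $CN\delta^2$.

*Proof:* See Appendix VI-F. ∎

*Lemma 5 (**Window averages**):* Under Assumptions 1–3, the quantity $V=\frac1T\sum_t\|\bar s_t\|$ satisfies $\mathbb EV^2\le C\delta^2$.

*Proof:* See Appendix VI-G. ∎

*Theorem 2 (**Upper bound**):* Under Assumptions 1–3, the output of Algorithm 1 satisfies $\mathbb E\|\nabla\Phi(\hat x)\|^2\le C\epsilon$. Run with target $\epsilon/C$, it returns an $\epsilon$-stationary point with

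$$Q\le C\Big(\frac{\sqrt\Lambda}{\epsilon}+\frac{\sigma^2}{\min\{m,\epsilon^{-1/8}\}\,\epsilon^2}\Big),\qquad P\le Cd_{\mathcal G}\frac{\sqrt\Lambda}{\epsilon}.$$

*Proof:* See Appendix VI-H. ∎

*Remark 1:* The oracle bounds match when $\sigma=0$ or $m\le\epsilon^{-1/8}$. On a path with $m\ge2$, the first and last $\lceil m/3\rceil$ nodes are at distance at least $d_{\mathcal G}/3$. The communication bounds therefore match on paths at every noise level. For fixed $\sigma>0$ and $m$, the oracle cost $\mathcal O(\epsilon^{-2})$ remains attainable with no cross-Lipschitz condition at all.

*Remark 2:* The logarithm is caused by the bilevel structure. Consider joint minimization of a separately smooth $f$. A gradient step of size $1/L$ in the block with the larger partial gradient decreases $f$ by at least $\|\nabla f\|^2/(4L)$. For a bounded initial gap, $\mathcal O(1/\epsilon)$ exact calls thus suffice.

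*Remark 3:* Our results do not contradict Theorem 1 of [1]. Its Assumptions 1(iii)–(iv) bound the mixed derivative, by Taylor's formula with a unit step, and so force $M=\mathcal O(1)$. Nor do they conflict with [2] if its Lipschitz conditions are read jointly, which may well be the intended reading. If those conditions are read separately, as they are printed, then no algorithm has a uniform, dimension-independent noiseless rate $\mathcal O(1/K)$.

## IV. An Example for L-PDBO

Theorem 2 shows that the noise term need not deteriorate when $M=\infty$. For L-PDBO it does. On one node, the method of [1] is

$$\begin{aligned}x^{k+1}&=x^k-\alpha s^k,&\theta^{k+1}&=\theta^k-\beta\nabla_\theta\hat g,\\ v^{k+1}&=v^k-\lambda(\nabla^2_{\theta\theta}\hat g\,v^k-\nabla_\theta\hat f),&s^k&=\nabla_x\hat f-\nabla^2_{x\theta}\hat g\,v^k\quad(k\ge1).\end{aligned}\tag{6}$$

Hats denote oracle estimates at $(x^k,\theta^k)$. As in [1], we take $\beta=c_\beta\alpha$ and $\lambda=c_\lambda\alpha$. All four variables start at zero.

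*Theorem 3 (**Loss of L-PDBO**):* Fix $c_\beta,c_\lambda>0$. There is $c'>0$ such that the following holds for all large $K$ and all $0<\alpha\le K^{-1/4}$. Some instance of Assumptions 1–3, with $m=n=p=1$, $\sigma=1$ and $M=\infty$, satisfies

$$\frac1{K+1}\sum_{k=0}^K\mathbb E|\Phi'(x^k)|^2\ge c'\sqrt{\frac{\log^3K}{K}}.$$

*Proof:* See Appendix VI-I. ∎

This range includes the step-sizes of order $K^{-1/2}$ used in [1]. Within it, the criterion of [1] requires $\Omega(\epsilon^{-2}\log^3\frac1\epsilon)$ iterations. The loss exceeds the single logarithm that the loopless structure saves.

## V. Conclusions

With exact oracles and in unrestricted dimension, separately smooth bilevel problems have complexity $\Theta(\epsilon^{-1}\sqrt{\log(1/\epsilon)})$. In the ranges of Remark 1, we also found the exact dependence of the oracle and communication costs on the cross-Lipschitz constant. We did not optimize the dependence on $L$, which includes the inner condition number. Algorithm 1 solves linear systems with sampled Hessian matrices. We leave open whether its noiseless bound can be attained using only Hessian-vector products.

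## VI. Appendix

### A. Proofs of Propositions 1 and 2

*Proposition 1.* Put $q_j=2^{-j}(G(x+2^jh)-G(x))$. The Zygmund condition at $x+2^jh$ gives $\|q_{j+1}-q_j\|\le Z\|h\|/2$. Also $\|q_j\|\le2^{1-j}Z$. This proves (i), and shows that $G$ is continuous.

For (ii), let $s^2=\mathbb E\|X-\mathbb EX\|^2$. Let $X_j$ and $X_j'$ be independent, each the mean of $2^j$ independent copies of $X$. Their midpoint has the law of $X_{j+1}$, so

$$\|\mathbb EG(X_j)-\mathbb EG(X_{j+1})\|\le\frac Z4\,\mathbb E\|X_j-X_j'\|\le\frac{Zs}4\,2^{(1-j)/2}.$$

The sum over $j\ge0$ is at most $2Zs$. Since $G$ is bounded and continuous, $\mathbb EG(X_j)\to G(\mathbb EX)$.

*Proposition 2.* Drop the index $i$. Let $(h,k)$ be an increment in $(x,\theta)$. For a unit vector $u$ and $t>0$,

$$\Big|\langle\nabla_xf(x,\theta),u\rangle-\frac{f(x+tu,\theta)-f(x,\theta)}t\Big|\le\frac{Lt}2.$$

Second differences of $f$ in $\theta$ with step $k$ are at most $L\|k\|^2$ in absolute value. Taking $t=\|k\|$, the second difference of $\nabla_xf$ with step $(0,k)$ has norm at most $4L\|k\|$. Changing the step to $(h,k)$ adds at most $2L\|h\|$. The same argument applies to $\nabla_\theta f$, so $\nabla f$ is $C$-Zygmund.

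Let $z(x)=(x,\theta^*(x))$. By Assumption 2, both $J_i$ and $Dz$ are bounded and Lipschitz. Moreover, $\nabla\Phi_i=Dz^{\rm T}\nabla f(z)$. Consider its second difference for $0<\|h\|\le1$.

Replacing $Dz(x\pm h)$ by $Dz(x)$ costs $C\|h\|$. Replacing $z(x\pm h)$ by $z(x)\pm Dz(x)h$ moves the arguments of $\nabla f$ by at most $C\|h\|^2$. By Proposition 1(i) with $j=\lceil\log_2(1/\|h\|)\rceil$, this also costs $C\|h\|$. What remains is a bounded matrix times a second difference of $\nabla f$. For $\|h\|>1$, boundedness suffices. Hence $\nabla\Phi$ is $C$-Zygmund.

Finally, (4) holds for $\nabla f$. Use Assumption 1 if $\Lambda=M$, and Proposition 1(i) with $j=\lceil\log_2(1/\epsilon)\rceil$ otherwise. The bound passes to $\bar\nabla f_i$ and $\nabla\Phi$, since $\nabla f$ and $J_i$ are bounded while $J_i$ and $z$ are Lipschitz. ∎

### B. Proof of Lemma 1

The summands of $\kappa$ vary on disjoint intervals, as do those of $\omega$. Therefore

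$$|s\kappa'(s)|+|s^2\kappa''(s)|\le C,\qquad|s\omega'(s)|+|s^2\omega''(s)|\le C/\ell.\tag{7}$$

Also $0\le\kappa\le\ell$, with $\kappa(s)=\ell$ for $s\le4w^2$ and $\kappa(s)=0$ for $s\ge2\rho^2$. Differentiating and using (7) gives

$$\nabla^2S^\circ=\kappa\begin{pmatrix}0&I\\I&0\end{pmatrix}+\mathcal O(1),\qquad\|\nabla_{z_j}S^\circ\|\le C\ell\|z_j\|,\qquad\|\nabla S^\circ\|\le C\ell\rho.\tag{8}$$

Since $\ell\le4+\frac14\log(1/\epsilon)$, we have $\ell\rho=w^32^\ell\le C\sqrt T$.

By (7), $D\Xi=W+\mathcal O(1/\ell)$, where $W$ multiplies both $a_j$ and $b_j$ by $\omega(\|z_j\|^2)\in[0,1]$. Likewise, $\|D^2\Xi_j\|\le C/(\ell\|z_j\|)$.

The Hessian of $S$ is $D\Xi^{\rm T}\nabla^2S^\circ D\Xi$ plus a block-diagonal matrix. The $j$-th block of the latter has norm at most $C\ell\|z_j\|\cdot C/(\ell\|z_j\|)\le C$. Thus $\nabla^2S=W\nabla^2S^\circ W+\mathcal O(1)$. As $W$ does not mix $a$ with $b$, (i) follows from (8).

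On the diagonal,

$$\varphi'(t)=2t\kappa(2t^2)+4t^3\kappa'(2t^2)+\frac{C_0\rho t}{\sqrt{\rho^2+t^2}}.$$

The middle term is at least $-Ct$, and vanishes for $t\ge\rho$. The last term is at least $C_0\min\{t,\rho\}/\sqrt2$. This proves (ii) for large $C_0$.

The map $\Xi$ preserves the diagonal, so $S(a,a)\ge0$. It changes only pairs with $\|z_j\|\le\tau$, so $\|\Xi(z)-z\|\le\tau\sqrt d$. Write

$$\nabla S(z)-\nabla S^\circ(z)=(D\Xi-I)^{\rm T}\nabla S^\circ(\Xi(z))+\big[\nabla S^\circ(\Xi(z))-\nabla S^\circ(z)\big].$$

The first term involves only those pairs. By (8), both terms have norm at most $C\ell\tau\sqrt d$, which proves (iii). Part (iv) holds because $\omega(s)=0$ for $s\le4^{-\ell}\tau^2$. ∎

### C. Proof of Lemma 2

Write $\nabla F^\circ=\nabla U+A^{\rm T}q$, where $q$ is the gradient of the spring terms with respect to $Ay$. Its even and odd parts have norms $\varphi'(\|A_0y\|)$ and $\varphi'(\|A_1y\|)$. Let $y_t^{\rm in}$ and $y_t^{\rm out}$ be the first and last coordinates of block $t$.

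Let $e_t$ be supported on block $t$, with entries $1/(\mu_j\sqrt w)$. Then $Ae_t=0$, $\|e_t\|^2\le3$, and both end entries of $e_t$ equal one. Hence

$$\langle\nabla F^\circ,e_t\rangle=\frac{\partial U}{\partial y_t^{\rm in}}+\frac{\partial U}{\partial y_t^{\rm out}}.$$

All partial derivatives of $U$ are nonpositive, and $U$ depends only on end coordinates. Squaring and summing over $t$ gives $\|\nabla U\|\le\sqrt3/10$. It follows that $\|A^{\rm T}q\|\le(1+\sqrt3)/10$.

Within a block, each entry of $q$ is a partial sum of the numbers $(A^{\rm T}q)_j/\mu_j$, and $\sum_j\mu_j^{-2}\le3w$. Cauchy–Schwarz in each block gives

$$\|q\|\le\sqrt3\,w\|A^{\rm T}q\|<w/2.$$

Lemma 1(ii) first yields $\|A_ey\|<w$, so that $\kappa(2\|A_ey\|^2)=\ell$. It then yields $\|Ay\|\le\|q\|/(2\ell)\le1/(4w)$. By telescoping,

$$|y_t^{\rm in}-y_t^{\rm out}|=\sqrt w\,\Big|\sum_{\text{springs }j\text{ in block }t}(Ay)_j\Big|\le w\|Ay\|\le\frac14.$$

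Start from $y_0^{\rm out}=y_0=1$, and suppose $|y_{t-1}^{\rm out}|\ge1$. If $|y_t^{\rm in}|\le2$, then $|\partial U/\partial y_t^{\rm in}|\ge1$, because $\Psi'\ge1$ on $[-2,2]$. This contradicts $\|\nabla U\|<1$. So $|y_t^{\rm in}|>2$, and hence $|y_t^{\rm out}|\ge1$. Induction on $t$ completes the proof. ∎

### D. Proof of Lemma 3

Let $F(y)=F_0(y,y)+F_1(y,y)$, and note that $\|A\|\le2$. By Lemma 1(iii), choosing $\tau=c/(\ell\sqrt d)$ gives $\|\nabla F-\nabla F^\circ\|\le1/100$.

The gates involve disjoint pairs of coordinates. Any sum of them therefore has Hessian norm at most $C$ and gradient norm at most $C\sqrt T$. The map $y(\cdot)$ satisfies $\|Dy\|\le C$ and $\|D^2y\|\le C/R$. Choose $G_0=C\sqrt T$ so that $G_0/\sqrt2\ge1+\sup\|\nabla(F\circ y)\|$ for every $R$. Then put $R=C_1T^{3/2}$, with $C_1$ large.

By the chain rule and Lemma 1(i), $\tilde f_i$ has gradient norm at most $C\sqrt T$. Its two pure Hessian blocks have norm at most $C$, and its mixed block has norm at most $C\ell\le CM$.

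Since $\theta_i^*(x)=x$, we have $\Phi(x)=\delta'^2\tilde\Phi(x/\delta')$, where

$$\tilde\Phi(x)=G_0\big(\sqrt{R^2+\|x\|^2}-R\big)+F(y(x)).$$

Here $\tilde\Phi(0)\le0$ and $\tilde\Phi\ge-5\pi T$. As $\delta'^2T\le C$, Assumptions 1 and 2 hold with an absolute constant $L_0$.

Suppose now that $\|\nabla\tilde\Phi(x)\|\le1/100$. The choice of $G_0$ forces $\|x\|<R$. In this region, the coordinates $\iota_1,\dots,\iota_d$ of $\nabla\tilde\Phi(x)$ form the vector $\nabla F(y)+ty$, where $y=y(x)$ and $0<t\le G_0/R$. Thus $\|\nabla F^\circ(y)+ty\|\le1/50$.

The functions $u\Gamma'(u)$ and $u\Psi'(u)$ are bounded, and $\varphi'\ge0$. Hence $\langle\nabla F^\circ(y),y\rangle\ge-CT$. Taking the inner product with $ty$ gives, for large $C_1$,

$$\|ty\|^2\le\frac{\|ty\|}{50}+\frac{CTG_0}R\le\frac{\|ty\|}{50}+\frac1{2500}.$$

So $\|ty\|\le1/25$ and $\|\nabla F^\circ(y)\|\le1/10$. Lemma 2 gives $|y_d|\ge1$. The claim follows because $(\delta'/100)^2=4\epsilon$. ∎

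### E. Proof of Theorem 1

Choose the indices $\iota_j$ independently and uniformly in their groups. Put $r_0=2^{-\ell}\tau/4$. Call a query $(x,\theta)$ *$k$-blind* if

$$|y_j(x/\delta')|<r_0\quad\text{and}\quad|y_j(\theta/\delta')|<r_0\qquad\text{for all }j>k.$$

Near such a query, no link $j\ge k+2$ contributes. The gates vanish because $r_0<1/2$, and the springs are covered by Lemma 1(iv). The exact answer can therefore be computed from $\iota_1,\dots,\iota_{k+1}$. If $f_i$ does not contain link $k+1$, it can be computed from $\iota_1,\dots,\iota_k$.

*Exact oracles.* Give node $i$ a counter $k_i$, initially zero. An oracle round increases $k_i$ by one if $k_i<d$ and $f_i$ contains link $k_i+1$. A communication round replaces $k_i$ by the maximum over $i$ and its neighbors. The counters do not depend on $\iota$.

Consider a surrogate run in which each query of node $i$ is answered by the formula that is valid for $k_i$-blind queries. By induction, the history of node $i$ is a function of the seed and $\iota_1,\dots,\iota_{k_i}$. Its next query is thus independent of every $\iota_j$ with $j>k_i$.

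For any $x$, the vector $\chi(\|x\|^2/R^2)x$ has at most $2R^2/r_0^2$ coordinates of magnitude at least $r_0$. Treat the output as one more query. The probability that some query is not blind for its node's counter is then at most

$$\frac{4(mQ+1)dR^2}{r_0^2n_0}.$$

This is at most $1/10$ for a suitable $n_0$, polynomial in $m$, $Q$ and $1/\epsilon$. Outside this event, the surrogate and true runs coincide.

If all counters end below $d$, Lemma 3 gives $\|\nabla\Phi(\hat x)\|^2>4\epsilon$ with probability at least $9/10$. Some fixed $\iota$ would then violate the guarantee. Hence some counter must reach $d$.

The largest counter grows by at most one per oracle round, so $Q\ge d\ge c\sqrt\Lambda/\epsilon$.

Now let $\mathcal V_0$ and $\mathcal V_1$ be at distance $D\ge1$. An oracle round creates the counter value $j$ only in $\mathcal V_{j\bmod2}$. That value must travel to the other set before $j+1$ can be created. Hence $P\ge(d-1)D$.

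*Noisy oracles.* Take $\mathcal V_0=\mathcal V_1=\mathcal V$. At a query, let $j^*$ be the last gate with $|y_{j^*-1}(x/\delta')|>1/2$. It exists because $y_0=1$. Let $\xi$ be a fresh Bernoulli variable with mean $q$. In the answer for $\nabla_xf_i$, multiply the contribution of gate $j^*$ by $\xi/q$.

This estimate is unbiased, with variance at most $C_2\epsilon/q$. If $\sigma^2<C_2\epsilon$, the bound already proved suffices. Otherwise take $q=C_2\epsilon/\sigma^2$.

Suppose a query is $k$-blind, link $k+1$ is a gate, and $\xi=0$. Then that gate either has zero gradient or is the one removed. The answer is therefore computable from $\iota_1,\dots,\iota_k$.

Accordingly, let a counter pass a gate only when $\xi=1$. Conditionally on all the Bernoulli variables, the surrogate argument is unchanged. Reaching $d$ now needs at least $T$ successes, which has probability at most $mQq/T$. If this were at most $1/10$, we would have $\|\nabla\Phi(\hat x)\|^2>4\epsilon$ with probability at least $4/5$. Hence $Q>T/(10mq)\ge c\sigma^2/(m\epsilon^2)$. ∎

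### F. Proof of Lemma 4

Fix a node and condition on earlier batches, so that $(y,\theta_i)$ is determined. Let $X$ collect the four derivatives appearing in (2), and let $\hat X$ be their batch estimate. In the Euclidean norm on all entries, $\mathbb E\|\hat X-X\|^2\le4\sigma^2/B\le4\nu$.

If $\|\hat X-X\|\le1/(2L)$, the test in $\mathrm{Est}$ is passed. Taylor's formula then gives a linear map $\mathcal L$, determined by $X$ and of norm at most $C$, such that

$$\begin{aligned}\|\hat J_i-J_i\|+\|s_i-\bar\nabla f_i\|&\le C\|\hat X-X\|,\\ \|s_i-\bar\nabla f_i-\mathcal L(\hat X-X)\|&\le C\|\hat X-X\|^2.\end{aligned}\tag{9}$$

Both bounds also hold when $\|\hat X-X\|>1/(2L)$, since $\hat J_i$ and $s_i$ are always bounded. Thus $s_i$ estimates $\bar\nabla f_i(y,\theta_i)$ with conditional bias and variance at most $C\nu$.

Next let $e=\theta_i-\theta_i^*(y)$, and let $e^+$ be its value in the next call. Consecutive query points are at distance at most $r\le\delta$. Since $J_i$ is Lipschitz,

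$$e^+=e-\gamma\hat\psi_i+\varrho,\qquad\|\varrho\|\le C\delta\big(\|e\|+\|\hat X-X\|+\delta\big).$$

For $\gamma\le1/L$, strong convexity and unbiasedness give

$$\mathbb E\|e-\gamma\hat\psi_i\|^2\le(1-\gamma/L)^2\,\mathbb E\|e\|^2+\gamma^2\nu.$$

Apply Young's inequality with parameter $\gamma/L$, and use $\delta^2/\gamma=\gamma^3$ and $\delta^2\le\nu$. For small $\epsilon$ this gives

$$\mathbb E\|e^+\|^2\le\Big(1-\frac\gamma{2L}\Big)\mathbb E\|e\|^2+C\gamma^2\nu.$$

After the initial $\lceil1/\delta\rceil$ calls, it follows that

$$\mathbb E\|e\|^2\le L^2\exp\Big(-\frac1{2L\sqrt\delta}\Big)+C\gamma\nu\le CN\delta^{9/4}.$$

Here we used $m'\le\delta^{-1/4}$. Since $\Lambda\le2\log(1/\delta)$, we obtain $\Lambda^2\mathbb E\|e\|^2\le C\delta^2$ and $\nu\le C\delta$.

Let $\zeta$ be the returned average minus its conditional mean. Independence across nodes bounds its conditional second moment by $C\nu/m\le CN\delta^2$. By (4) and (9), the remaining error satisfies

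$$\|b\|\le C\nu+C\epsilon+\frac{C\Lambda}m\sum_i\|\theta_i-\theta_i^*(y)\|.$$

Hence $\mathbb E\|b\|^2\le C\delta^2$. ∎

### G. Proof of Lemma 5

Let $\zeta_k,b_k$ be the errors of $s^k$ from Lemma 4, and let $\zeta_k',b_k'$ be those of $h^k$. For $\|u\|\le r$, the optimality conditions of the two projections give

$$\begin{aligned}\eta\langle s^k,\Delta^k-u\rangle\le{}&\tfrac12\|u^k-u\|^2-\tfrac12\|u^{k+1}-u\|^2+\eta\langle s^k-h^k,\Delta^k-u^{k+1}\rangle\\&-\tfrac12\|\Delta^k-u^k\|^2-\tfrac12\|\Delta^k-u^{k+1}\|^2.\end{aligned}\tag{10}$$

By (4),

$$\|s^k-h^k\|\le C_3\Lambda\|\Delta^k-u^k\|+C\epsilon+\|\zeta_k-\zeta_k'\|+\|b_k-b_k'\|.$$

Choose $c_0\le1/(2C_3)$, so that $\eta C_3\Lambda\le1/2$. The contribution of the first term is then absorbed by half of each of the last two squares in (10).

Since $\|\Delta^k-u^{k+1}\|\le2r$, the noise term satisfies

$$\eta\|\zeta_k-\zeta_k'\|\,\|\Delta^k-u^{k+1}\|-\tfrac14\|\Delta^k-u^{k+1}\|^2\le\eta rY_k,$$

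where $Y_k=\min\{\frac\eta r\|\zeta_k-\zeta_k'\|^2,\ 2\|\zeta_k-\zeta_k'\|\}$.

Sum (10) over window $t$, taking $u=-r\bar s_t/\|\bar s_t\|$, or $u=0$ if $\bar s_t=0$. This gives

$$Nr\|\bar s_t\|\le-\sum_k\langle s^k,\Delta^k\rangle+\frac{2r^2}\eta+r\sum_k\big(Y_k+2\|b_k-b_k'\|+C\epsilon\big).\tag{11}$$

The error of the midpoint rule does not depend on $\Lambda$. Indeed, by Proposition 2,

$$\begin{aligned}&\Phi(x^{k+1})-\Phi(x^k)-\langle\nabla\Phi(\tilde x^k),\Delta^k\rangle\\&\quad=\int_0^{1/2}\big\langle\nabla\Phi(\tilde x^k+t\Delta^k)-2\nabla\Phi(\tilde x^k)+\nabla\Phi(\tilde x^k-t\Delta^k),\Delta^k\big\rangle\,dt\le Cr^2.\end{aligned}$$

Sum (11) over all windows, use $\Phi(0)-\inf\Phi\le L$, and divide by $NTr$. With $W_k=Y_k-\langle\zeta_k,\Delta^k\rangle/r$, we get

$$V\le\frac L{T\delta}+\frac{2r}{\eta N}+Cr+C\epsilon+\frac1{NT}\sum_k\big(W_k+3\|b_k\|+2\|b_k'\|\big).$$

By (3), the first four terms total at most $C\delta$. By Lemma 4, the average of the terms in $b_k$ and $b_k'$ has $L^2$ norm at most $C\delta$.

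The step $\Delta^k$ is chosen before $\zeta_k$ is drawn. Conditionally on earlier iterations, $W_k$ therefore has mean between $0$ and $C\eta N\delta^2/r\le C\delta$. Its second moment is at most $CN\delta^2$. Orthogonality of martingale differences bounds the $L^2$ norm of its average by $C\delta+C\delta/\sqrt T$. ∎

### H. Proof of Theorem 2

Let $\bar e_t$ be the average of $\zeta_k+b_k$ over window $t$. By Lemma 4, $\mathbb E\|\bar e_t\|^2\le C\delta^2$.

The midpoints in one window are within $Nr=\delta$ of each other. Applying Proposition 1(ii) to the uniform distribution on them gives

$$\|\nabla\Phi(\bar x_t)\|\le\|\bar s_t\|+\|\bar e_t\|+C\delta.$$

The selected window $\hat t$ satisfies $\|\bar s_{\hat t}\|\le2V$. Given the run, each window is selected with probability at most $2/T$, so

$$\mathbb E\|\bar e_{\hat t}\|^2\le\frac2T\sum_t\mathbb E\|\bar e_t\|^2\le C\delta^2.$$

Lemma 5 now yields $\mathbb E\|\nabla\Phi(\hat x)\|^2\le C\epsilon$.

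The algorithm calls $\mathrm{Est}$ at most $CN/\epsilon$ times. Each call takes $B\le1+\sigma^2/(m'N\epsilon)$ oracle rounds and at most $2d_{\mathcal G}$ communication rounds. Replacing $\epsilon$ by $\epsilon/C$ changes these bounds only by constant factors. ∎

### I. Proof of Theorem 3

In this proof, constants may depend on $c_\beta$ and $c_\lambda$. Put $\alpha_0=(K\log^3K)^{-1/2}$.

*Case 1: $\alpha\le\alpha_0$.* Take $g=\theta^2/2$ and $f=-\sin(ax)$, with $a=(2\alpha_0K)^{-1/2}$ and exact oracles. Then $|ax^k|\le\alpha Ka^2\le1/2$ for $k\le K$. So $|\Phi'(x^k)|^2\ge a^2\cos^2(1/2)$, which has the required order.

*Case 2: $\alpha_0<\alpha\le K^{-1/4}$.* Now let $\ell=\lfloor\frac1{20}\log_2K\rfloor$, and take

$$g=\tfrac12(\theta-x)^2,\qquad f=x\theta\sum_{j=1}^\ell\chi\big(4^j(x^2+\theta^2)\big).$$

Add an independent random sign $\xi^k$ to $\nabla_\theta g$, and leave the other answers exact.

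As in (8), the pure second derivatives of $f$ are bounded. The gradient of its $j$-th summand is $\mathcal O(2^{-j})$, and $\Phi\ge\Phi(0)=0$. Thus Assumptions 1–3 hold with $M=\infty$. On the square $|x|,|\theta|<2^{-\ell-1}$, we have $f=\ell x\theta$ and $\Phi'(x)=2\ell x$.

Use the coordinates $z=(x/\sqrt\ell,\ \theta/\sqrt{c_\beta},\ v/(\ell\sqrt{c_\lambda}))$. Until it leaves the square, recursion (6) agrees with

$$z^{k+1}=Ez^k-\alpha\sqrt{c_\beta}\,\xi^ke_2,\qquad E=I+\alpha(\sqrt\ell\,H-H_0),\tag{12}$$

where

$$H=\begin{pmatrix}0&-\sqrt{c_\beta}&-\sqrt{c_\lambda}\\\sqrt{c_\beta}&0&0\\\sqrt{c_\lambda}&0&0\end{pmatrix},\qquad H_0=\operatorname{diag}(0,c_\beta,c_\lambda).$$

We analyze the linear process (12), started at zero.

The skew matrix $H$ has simple eigenvalues $0$ and $\pm\mathrm i\varpi$, where $\varpi=\sqrt{c_\beta+c_\lambda}$. Its unit eigenvectors are

$$u_0=\frac1\varpi\big(0,\sqrt{c_\lambda},-\sqrt{c_\beta}\big),\qquad u_\pm=\frac1{\sqrt2}\Big(1,\mp\frac{\mathrm i\sqrt{c_\beta}}\varpi,\mp\frac{\mathrm i\sqrt{c_\lambda}}\varpi\Big).$$

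Both $a_0=u_0^*H_0u_0$ and $a_1=u_\pm^*H_0u_\pm$ are positive. Apply first-order perturbation theory to $H-\ell^{-1/2}H_0$. As $K\to\infty$, the eigenvalues of $E$ are $1-\alpha(a_0+o(1))$ and a conjugate pair $\mu,\bar\mu$, with

$$\mu=1+\alpha\big(\mathrm i\varpi\sqrt\ell-a_1+o(1)\big).$$

The spectral projectors of $E$ converge to those of $H$. Since $\alpha\ell\to0$, we have $|\mu|^2=1-(2a_1+o(1))\alpha$. Consequently, uniformly in $j\ge0$,

$$\|E^j\|\le Ce^{-c\alpha j},\qquad e_1^{\rm T}E^je_2=\operatorname{Re}(b\mu^j)+o(1),$$

where $|b|\to\sqrt{c_\beta}/\varpi$.

Now use $(\operatorname{Re}z)^2=\frac12|z|^2+\frac12\operatorname{Re}(z^2)$ and $|1-\mu^2|\ge c\alpha\sqrt\ell$. These give

$$\sum_{j<\lceil1/\alpha\rceil}(\operatorname{Re}b\mu^j)^2\ge\frac c\alpha-\frac C{\alpha\sqrt\ell}.$$

For large $K$, it follows that $\mathbb E(z_1^k)^2\ge c\alpha$ whenever $k\ge\lceil1/\alpha\rceil$. This covers at least half of the indices $k\le K$.

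Each coordinate of $z^k$ is a sum of independent signs whose squared coefficients total at most $C\alpha$. Hence $\mathbb E(z_1^k)^4\le C\alpha^2$. By Hoeffding's inequality, the probability of leaving the square by time $K$ is at most

$$4(K+1)\exp\Big(-\frac{c\,4^{-\ell}}{\ell\alpha}\Big)\le4(K+1)\exp\big(-cK^{3/20}/\ell\big)=o(1).$$

By Cauchy–Schwarz, this event contributes $o(\alpha)$ to $\mathbb E(z_1^k)^2$. Outside it, $|\Phi'(x^k)|^2=4\ell^3(z_1^k)^2$. The average in the theorem is therefore at least

$$c\,\ell^3\alpha\ge c\,\ell^3\alpha_0\ge c'\sqrt{\log^3K/K}.\qquad∎$$

## References

[1] Y. Niu, Y. Sun, Y. Huang, and J. Xu, "A loopless distributed algorithm for personalized bilevel optimization," in *62nd IEEE Conference on Decision and Control*, 2023.

[2] Y. Niu, J. Xu, Y. Sun, Y. Huang, and L. Chai, "Distributed stochastic bilevel optimization: Improved complexity and heterogeneity analysis," arXiv:2312.14690.

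[3] S. Ghadimi and M. Wang, "Approximation methods for bilevel programming," arXiv:1802.02246.

[4] M. Dagréou, P. Ablin, S. Vaiter, and T. Moreau, "A framework for bilevel optimization that enables stochastic and global variance reduction algorithms," arXiv:2201.13409.

[5] Y. Zhou, J. Shu, L. Luo, J. Liu, D. Meng, G. Dai, and H. Ye, "Sharper analysis of single-loop methods for bilevel optimization," arXiv:2607.10263.

[6] L. Chen, K. Ji, and J. Zhang, "On the condition number dependency in bilevel optimization," arXiv:2511.22331.

[7] L. Pan and J. Yang, "Optimal stochastic bilevel optimization with first-order oracles," arXiv:2610.01843.

[8] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points," Parts I and II, *Mathematical Programming*, 2020 and 2021.

[9] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Mathematical Programming*, 2023.

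[10] D. Zhou, "Sharp first-order lower bounds for higher-order smooth nonconvex optimization," arXiv:2606.05438.

[11] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin, "Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization," arXiv:2610.00245.

[12] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *International Conference on Machine Learning*, 2017.

[13] A. Cutkosky, H. Mehta, and F. Orabona, "Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion," in *International Conference on Machine Learning*, 2023.

[14] F. Patitucci, R. Jiang, and A. Mokhtari, "Improving online-to-nonconvex conversion for smooth optimization via double optimism," preprint, 2025.

[15] T. Chen, Y. Sun, Q. Xiao, and W. Yin, "A single-timescale method for stochastic bilevel optimization," in *International Conference on Artificial Intelligence and Statistics*, 2022.

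[16] A. Zygmund, "Smooth functions," *Duke Mathematical Journal*, 1945.

[17] Y. Brudnyi and N. J. Kalton, "Polynomial approximation on convex subsets of $\mathbb R^n$," *Constructive Approximation*, 2000.
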